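# Distributed Subgraph Kernels: Polynomial-Time Feature Maps for an NP-Hard Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel that compares two graphs through all their connected subgraphs is NP-hard to approximate within any factor, even on graphs of bounded degree and bounded treewidth. We show that its feature space nevertheless has a Johnson–Lindenstrauss embedding computable in polynomial time on every such class. Each graph is encoded on its own, the dimension is optimal, the subgraphs may have any size, and vertices and edges may carry continuous attributes. All kernel distances are preserved within a factor $1\pm\varepsilon$, and the Gram matrix can be approximated spectrally.

The result has a matching converse. On a class closed under topological minors, a polynomial-time encoding exists if and only if degree and treewidth are bounded, unless NP ⊆ BPP. For fixed degree, the exponent of our running time is linear in the treewidth, which is optimal under the randomized Exponential Time Hypothesis.

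## 1. Introduction

The subgraphs of a graph are its most natural features. They also seem too expensive to use. Gärtner, Flach, and Wrobel (2003) proved that the kernel counting all common subgraphs is NP-hard, and graph kernels have since been designed around this obstacle.

Two families of strategies are common. The first *restricts the size* of the substructures. Graphlet kernels (Shervashidze, Vishwanathan, Petri, Mehlhorn, & Borgwardt, 2009) and subgraph matching kernels (Kriege & Mutzel, 2012) use subgraphs with at most $k$ vertices, at a cost exponential in $k$. The second *changes the substructures* to ones that are easy to compare, such as walks (Gärtner et al., 2003). Restricting the input graphs helps less than one might hope: comparing all connected subgraphs remains NP-hard for degree four and bounded treewidth (Section 4).

Zanzotto and Dell'Arciprete (2012, n.d.) proposed a third strategy for trees and sequences. Their *distributed convolution structures* run the recursion of a convolution kernel (Haussler, 1999) on a single object, composing random vectors along the way. The result is a short vector, and dot products of these vectors approximate the kernel. Their aim was to reconcile cheap learning with the use of all structural information. The kernels they treat are already computable in polynomial time. The near-orthogonality of their composed vectors is supported by experiments, and they leave continuous attributes as an open problem.

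We show that this strategy can *succeed where evaluating the kernel is intractable*. A kernel must align the decompositions of two graphs, whereas an encoder follows the decomposition of only one. Our results are the following.

1. **An embedding theorem for graphs up to isomorphism** (Theorem 1). Contracting shared complex Gaussian tensors along the edges of a graph gives a Johnson–Lindenstrauss map on all linear combinations of connected graphs. The tensor indices need a range only quadratic in the number of edges.

2. **A polynomial-time encoder** (Theorem 2, the main result). For fixed degree and treewidth, all connected subgraphs with at most $k$ vertices of an $N$-vertex graph are encoded in $O(\varepsilon^{-2}\log(1/\delta))$ coordinates with $N\cdot\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$ operations. Here $\varepsilon$ is the relative error and $\delta$ is the failure probability. The choice $k=N$ is allowed, and so are continuous attributes.

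3. **Matching limits** (Theorems 3 and 4). Neither the degree bound nor the treewidth bound can be removed, and the dependence of the exponent on treewidth is optimal up to a constant factor.

We know of no earlier algorithm with the guarantee in item 2 whose cost is subexponential in $k$.

Section 2 develops the method, and Section 3 applies it to the subgraph kernel. Section 4 derives the consequences for learning. Section 5 proves the lower bounds. Section 6 discusses the closest techniques and what remains open.

## 2. The Method: Distributed Convolution Structures on Graphs

We proceed in two steps. Section 2.1 defines a random linear map on combinations of graphs and proves that it preserves norms. Section 2.2 evaluates the map without listing the graphs in the combination.

### 2.1 Preliminaries and a Direct Embedding

#### 2.1.1 Patterns

A **pattern** $H$ is a finite multigraph in which each vertex $v$ has an attribute $x_v\in\mathbb R^a$. Discrete labels correspond to standard basis vectors. We cut each edge into two half-edges. Thus $H$ consists of vertices, half-edges, a map attaching each half-edge to a vertex, and a perfect matching $M_H$ of the half-edges. Connected patterns are nonempty by convention.

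A *correspondence* $\sigma:H\to H'$ is a pair of bijections, one on vertices and one on half-edges, that respects attachment. Its *score* is
$$\kappa(\sigma)=\prod_v\langle x_v,x'_{\sigma v}\rangle .$$
It is an *isomorphism* if also $\sigma M_H=M_{H'}$. For simple graphs this is the usual notion of isomorphism.

**Definition 1** *The isomorphism kernel is*
$$\langle H,H'\rangle=\sum_{\sigma:H\to H'\text{ isomorphism}}\kappa(\sigma).$$
*It extends bilinearly to combinations, that is, to finite formal sums $f=\sum_H\alpha_HH$ with real coefficients. We write $\|f\|^2=\langle f,f\rangle$. The product of two combinations is the bilinear extension of disjoint union.*

#### 2.1.2 The Isomorphism Kernel as a Dot Product

We first show that this form is positive semidefinite and stable under perturbations of the test $\sigma M_H=M_{H'}$. For each $j\ge0$, let $B_j$ be a real symmetric matrix indexed by the perfect matchings of $[2j]$. Assume that it is invariant under simultaneous relabeling of the two matchings. It then defines a value $B(M,M')$ for two perfect matchings of any $2j$-element set. Put
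$$\langle H,H'\rangle_B=\sum_{\sigma:H\to H'\text{ correspondence}}\kappa(\sigma)\,B(\sigma M_H,M_{H'}).$$
Identity matrices give the isomorphism kernel.

**Lemma 1** *The isomorphism kernel is positive semidefinite. If the patterns of $f$ have at most $m$ edges, and $\|B_j-I\|_{\rm op}\le\eta$ for all $j\le m$, then*
$$\big|\langle f,f\rangle_B-\|f\|^2\big|\le\eta\|f\|^2 .$$

**Proof:** Patterns with different numbers of vertices or edges have no correspondence, so they are orthogonal in both forms. We may therefore assume that all patterns have $\ell$ vertices and $j$ edges.

A *numbering* $\nu$ of $H$ identifies its vertices with $[\ell]$ and its half-edges with $[2j]$. It turns attachment into a map $\iota_\nu:[2j]\to[\ell]$. Using orthonormal vectors $e_\iota$ for such maps and $e_M$ for matchings, define
$$\Psi(H)=\frac1{\sqrt{\ell!\,(2j)!}}\sum_\nu e_{\iota_\nu}\otimes x_{\nu^{-1}(1)}\otimes\cdots\otimes x_{\nu^{-1}(\ell)}\otimes e_{\nu M_H},$$
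and extend $\Psi$ linearly.

Numberings $\nu$ of $H$ and $\nu'$ of $H'$ satisfy $\iota_\nu=\iota_{\nu'}$ exactly when $\nu'^{-1}\nu$ is a correspondence. Each correspondence arises from $\ell!\,(2j)!$ pairs of numberings. Hence, with $B_j$ acting on the last tensor factor,
$$\langle H,H'\rangle_B=\Psi(H)^{\mathsf T}(I\otimes B_j)\Psi(H').$$
In particular, $\|f\|^2=\|\Psi(f)\|^2\ge0$. The difference between the two forms at $f$ is $\Psi(f)^{\mathsf T}(I\otimes(B_j-I))\Psi(f)$, whose absolute value is at most $\eta\|\Psi(f)\|^2$. □

Connectedness enters through the next identity.

**Lemma 2** *If all patterns of $f$ are connected, then $\|f^p\|^2=p!\,\|f\|^{2p}$ for every integer $p\ge1$.*

**Proof:** An isomorphism between two disjoint unions of $p$ connected patterns consists of a permutation of the components and an isomorphism for each matched pair. Thus
$$\langle H_1\cdots H_p,\;H'_1\cdots H'_p\rangle=\sum_{\tau\in S_p}\prod_{i=1}^p\langle H_i,H'_{\tau(i)}\rangle .$$
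When $\langle f^p,f^p\rangle$ is expanded, each $\tau$ contributes $\langle f,f\rangle^p$. □

#### 2.1.3 Embedding the Space of Connected Patterns

Fix an integer $b$, the number of *colors*. For each degree $j\ge0$, draw independent standard complex Gaussians $g^{(j)}_{s,\mathbf i}$, with $s\in[a]$ and $\mathbf i\in[b]^j$. They are circularly symmetric and satisfy $\mathbb E|g|^2=1$. Define the symmetric tensor
$$T_j(x)_{\mathbf i}=\frac1{\sqrt{j!}}\sum_{\tau\in S_j}\sum_{s=1}^a x_s\,g^{(j)}_{s,\mathbf i\circ\tau}.$$
Tensors of different degrees are independent, and
$$\mathbb E\big[T_j(x)_{\mathbf i}\,\overline{T_j(x')_{\mathbf i'}}\big]=\langle x,x'\rangle\cdot\#\{\tau\in S_j:\mathbf i=\mathbf i'\circ\tau\}.\tag{1}$$

**Definition 2** *The distributed pattern of $H$ is*
$$\Upsilon(H)=b^{-|E(H)|/2}\sum_{\chi:E(H)\to[b]}\ \prod_{v}T_{\deg v}(x_v)_{\chi(v)},\tag{2}$$
*where $\chi(v)$ lists the colors of the half-edges at $v$. Extend $\Upsilon$ linearly. Given $d$ independent copies $\Upsilon_1,\dots,\Upsilon_d$, the distributed structure of $f$ is*
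$$D(f)=d^{-1/2}\big(\Upsilon_1(f),\dots,\Upsilon_d(f)\big)\in\mathbb C^d\cong\mathbb R^{2d}.$$

The same tensors are used at all vertices of all patterns. Consequently $\Upsilon(H)$ does not depend on how $H$ is numbered or decomposed. Moreover, $\Upsilon(ff')=\Upsilon(f)\Upsilon(f')$.

The next lemma is a complex, attributed counterpart of the approximate orthogonality of tensor invariants proved by Kunisky, Moore, and Wein (2024).

**Lemma 3** *If the patterns of $f$, connected or not, have at most $m$ edges, then*
$$\big|\mathbb E|\Upsilon(f)|^2-\|f\|^2\big|\le\big(e^{m^2/b}-1\big)\|f\|^2 .$$

**Proof:** We use Wick's formula for jointly circular complex Gaussians. It states that $\mathbb E[\prod_vX_v\prod_{v'}\overline{X'_{v'}}]$ is the sum, over bijections $\pi$ between the two index sets, of $\prod_v\mathbb E[X_v\overline{X'_{\pi v}}]$.

Apply this to $\Upsilon(H)\overline{\Upsilon(H')}$ and then use (1). The result is a sum over correspondences $\sigma$. If both patterns have $j$ edges, the term of $\sigma$ is $b^{-j}\kappa(\sigma)$ times the number of colorings of the half-edges of $H'$ that are constant on every pair of $\sigma M_H$ and of $M_{H'}$.

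The union of two perfect matchings $M,M'$ is a disjoint union of cycles, a common pair counting as a cycle. Let $\mathrm{cyc}(M,M')$ be their number. Each cycle receives one color, so
$$\mathbb E\big[\Upsilon(H)\overline{\Upsilon(H')}\big]=\langle H,H'\rangle_B,\qquad B_j(M,M')=b^{\,\mathrm{cyc}(M,M')-j}.$$

The row sums of $B_j$ are given by the classical identity
$$\sum_{M'}b^{\,\mathrm{cyc}(M,M')}=b(b+2)\cdots(b+2j-2).$$
To verify it, fix a pair of $M$. Every $M'$ arises uniquely from a matching of the other $2j-2$ points in one of two ways. Either we add the fixed pair, which adds one cycle. Or we splice it into one of the $j-1$ existing pairs, in one of two orientations, which adds no cycle. This gives the factor $b+2j-2$, and induction gives the identity.

The matrix $B_j-I$ is symmetric and nonnegative, and its row sums are
$$\prod_{i<j}(1+2i/b)-1\le e^{j^2/b}-1 .$$
This bounds its operator norm, and Lemma 1 applies. □

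A second moment alone does not give concentration. However, since $\Upsilon$ is multiplicative, every even moment of $\Upsilon(f)$ is the second moment of a power of $f$. This yields an analogue of the lemma of Johnson and Lindenstrauss (1984).

**Theorem 1** *Let $0<\varepsilon,\delta\le1/2$ and $m\ge1$, and let $P$ be the least even integer with $P\ge\log_2(1/\delta)$. Suppose*
$$d\ge256P/\varepsilon^2,\qquad b\ge m^2\max\{2P^2,\,4/\varepsilon\}.$$
*Then every combination $f$ of connected patterns with at most $m$ edges satisfies*
$$\mathbb P\Big(\big|\|D(f)\|^2-\|f\|^2\big|\le\varepsilon\|f\|^2\Big)\ge1-\delta .$$

**Proof:** If $\|f\|=0$, Lemma 3 gives $D(f)=0$ almost surely. Otherwise, scale so that $\|f\|=1$, and put $Y_i=|\Upsilon_i(f)|^2$. Lemma 3 gives
$$|\mathbb EY_i-1|\le e^{\varepsilon/4}-1\le\varepsilon/2.$$
The patterns of $f^p$ have at most $pm$ edges. For $1\le p\le P$, Lemmas 2 and 3 therefore give
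$$\mathbb EY_i^p=\mathbb E|\Upsilon_i(f^p)|^2\le e^{p^2m^2/b}\,p!\le2\,p!.$$

Let $s_1,\dots,s_d$ be independent random signs. In the multinomial expansion of $\mathbb E(\sum_is_iY_i)^P$, only terms with all exponents even survive. There are $\binom{d+P/2-1}{P/2}$ such terms. Each has at most $P/2$ nonzero exponents, so each is at most $2^{P/2}P!$. Since $P\le d$,
$$\mathbb E\Big(\sum_is_iY_i\Big)^P\le2^{P/2}\,P!\,\frac{(2d)^{P/2}}{(P/2)!}\le(4Pd)^{P/2}.$$
By symmetrization, the $L^P$ norm of $\sum_i(Y_i-\mathbb EY_i)$ is at most twice that of $\sum_is_iY_i$. Markov's inequality now gives
$$\mathbb P\Big(\Big|\frac1d\sum_i(Y_i-\mathbb EY_i)\Big|>\frac\varepsilon2\Big)\le\Big(\frac{8\sqrt{P/d}}{\varepsilon}\Big)^P\le2^{-P}\le\delta .$$
Since $\|D(f)\|^2=d^{-1}\sum_iY_i$, the claim follows. □

The bounds do not depend on the number of patterns in $f$, on their attributes, or on cancellations among them. The dimension matches the lower bound for oblivious linear embeddings (Jayram & Woodruff, 2011).

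### 2.2 From Distributed Patterns to Distributed *Convolution* Programs

The combinations we need have exponentially many terms, so we describe them recursively. An *open pattern* is a pattern in which some half-edges are left unmatched and are numbered. We call these half-edges *ports*.

**Definition 3** *A convolution program of width $c\ge1$ is a sequence of gates. The value of each gate is a combination of open patterns with a common number of ports, at most $c$. There are three kinds of gates:*

- *A basic gate is the empty pattern, or one attributed vertex all of whose half-edges are ports.*
- *A sum gate is a linear combination of two earlier gates with equally many ports.*
- *A gluing gate takes the disjoint union of two earlier gates, matches prescribed ports of the first with prescribed ports of the second, and renumbers the remaining ports. It acts bilinearly.*

*The output is the value of the last gate, which has no ports.*

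**Lemma 4** *If $f$ is the output of a program with $s$ gates and width $c$, then $\Upsilon(f)$ can be computed with $O(sa(cb)^{2c})$ arithmetic operations.*

**Proof:** For an open pattern with $r$ ports, fix a color for each port and use (2), summing over the colors of the complete edges. This extends $\Upsilon$ to a linear map with values in $(\mathbb C^b)^{\otimes r}$. We compute it at each gate by induction.

**Basic step** The empty pattern gives $1$. A vertex with $j\le c$ ports gives $T_j(x)$, at cost $O(a\,j!\,b^j)$.

**Induction step** A sum gate gives the same linear combination of two tensors. For a gluing gate that creates $j$ edges, contract the two tensors over the $j$ matched pairs of indices and multiply by $b^{-j/2}$. This is correct for single patterns by (2), and for combinations by bilinearity. At most $2c$ indices occur, so the cost is $O(b^{2c})$. □

This contraction takes the place of the vector composition $\odot$ of Zanzotto and Dell'Arciprete. Any two ways of assembling the same graph give exactly the same value, so two programs need not agree on how to decompose a pattern that they share.

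## 3. Reformulating the Subgraph Kernel as a Convolution Program

We now describe the feature space of the subgraph kernel and build a small program for its feature vectors.

### 3.1 The Feature Space of Connected Subgraphs

An *attributed graph* $G$ is a simple graph with attributes $x_v,x_e\in\mathbb R^a$ on its vertices and edges. A *fragment* is a connected subgraph with at most $k$ vertices and maximum degree at most $\Delta$. If $G$ has maximum degree at most $\Delta$ and $k\ge|V(G)|$, every connected subgraph is a fragment.

Fix real weights $\omega_1,\dots,\omega_k$ and a number $\mu\in[0,1]$. The weight of a fragment $S$ is
$$\omega(S)=\omega_{|V(S)|}\,\mu^{\gamma(S)},$$
where $\gamma(S)$ counts the edges of $G[V(S)]$ missing from $S$, and $0^0=1$. The choice $\mu=1$ gives all connected subgraphs, and $\mu=0$ gives the induced ones.

**Definition 4** *The subgraph kernel is*
$$K(G,G')=\sum_{S,S'}\omega(S)\omega(S')\sum_{\pi:S\cong S'}\ \prod_{v\in V(S)}\langle x_v,x'_{\pi v}\rangle\prod_{e\in E(S)}\langle x_e,x'_{\pi e}\rangle,$$
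*where $S$ and $S'$ range over the fragments of $G$ and $G'$.*

For $\mu=0$, this is the connected subgraph matching kernel of Kriege and Mutzel (2012) with size-dependent weights. For discrete labels and $\mu\in\{0,1\}$, it equals
$$\sum_H\omega_{|V(H)|}^2\,|\mathrm{Aut}(H)|\;\#(H,G)\,\#(H,G').\tag{3}$$
Here $H$ ranges over labeled isomorphism types of fragments, and $\#(H,G)$ counts their induced or arbitrary copies.

Dot products of attributes are no restriction on a finite data set. Any positive semidefinite kernel on attributes takes this form after its Gram matrix has been factored.

Let $\widetilde S$ be the pattern obtained by subdividing every edge of $S$ once. An original vertex gets the attribute $(x_v,0)\in\mathbb R^{2a}$, and the vertex subdividing $e$ gets $(0,x_e)$. An isomorphism of subdivisions with nonzero score preserves the two kinds of vertices, so it comes from a unique isomorphism of fragments. Hence
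$$K(G,G')=\langle\phi(G),\phi(G')\rangle,\qquad\phi(G)=\sum_S\omega(S)\,\widetilde S.\tag{4}$$
Every $\widetilde S$ is connected and has at most $\Delta k$ edges.

### 3.2 Distributed Subgraph Kernels

**Lemma 5** *Let $\Delta\ge2$ and $w\ge1$. Given an $N$-vertex graph $G$ and a tree decomposition of width $w$, one can construct a program for $\phi(G)$ of width at most $\Delta(w+1)$. Its size and construction time are $Nk^2(\Delta w)^{O(w)}$.*

**Proof:** We use the standard dynamic program for connectivity, with open patterns as values. Convert the decomposition to a nice one with $O(wN)$ nodes (Cygan et al., 2015, Chapter 7). Its root and leaf bags are empty. Every internal node introduces a vertex, introduces an edge between two bag vertices, forgets a vertex, or joins two children with equal bags. Each edge is introduced once. Let $X_t$ be the bag at node $t$, and let $G_t$ consist of the vertices and edges introduced in the subtree of $t$.

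A *partial fragment* at $t$ is a possibly empty subgraph $S$ of $G_t$, with at most $k$ vertices and degree at most $\Delta$, all of whose components meet $X_t$. Its *signature* records:

- the set $U=V(S)\cap X_t$;
- the degree in $S$ of each vertex of $U$;
- the partition of $U$ by components of $S$;
- the number $|V(S)|$.

There are at most $(k+1)((\Delta+2)(w+1))^{w+1}$ signatures.

Let $S^\circ$ be obtained from $\widetilde S$ by deleting the vertices of $U$ and their half-edges. The partners of these half-edges become ports, grouped by the deleted vertex. There are at most $\Delta(w+1)$ ports. Their order within a group is immaterial, since the whole group will be glued to one vertex. Let $\gamma_t(S)$ count the edges of $G_t[V(S)]$ missing from $S$.

For each node and signature, we build a gate whose value is $\sum_S\mu^{\gamma_t(S)}S^\circ$, summed over the partial fragments with that signature.

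**Basic step** At a leaf, the only partial fragment is empty.

**Induction step** There are four cases.

- *Introducing $v$.* The vertex is isolated in $G_t$. A partial fragment either omits it or adds it as a singleton component. The open pattern is unchanged.
- *Introducing $e=uv$.* Omitting $e$ multiplies the weight by $\mu$ if $u,v\in U$, and by $1$ otherwise. If $u,v\in U$, we may also include $e$. This adds a vertex with attribute $(0,x_e)$ and two ports, one in each of the groups of $u$ and $v$. It raises both degrees and merges the classes of $u$ and $v$.
- *Forgetting $v$.* Partial fragments with $v\notin U$ are unchanged. If $v$ shares its class with another vertex of $U$, we glue a vertex with attribute $(x_v,0)$ to the group of $v$. If $v$ is alone in its class, the subgraph is no longer a partial fragment.
- *Joining.* The graphs of the two children share only the bag and have no common edge. A partial fragment is therefore uniquely the union of partial fragments of the children with the same $U$. We take the disjoint union of the open patterns, add degrees and join partitions. The vertex counts add, minus $|U|$.

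In each case, the new signature is determined by the old ones and the choice made. We discard choices that exceed $k$ or $\Delta$, and we sum the contributions with equal signatures.

It remains to collect the output. At each node that forgets a vertex $v$, take the child's gates with $U=\{v\}$. Glue $(x_v,0)$ to their ports, multiply by $\omega_{|V(S)|}$, and add the results to the output.

Every subgraph collected in this way is connected, and the child is the highest node whose bag meets it. Conversely, let $S$ be a fragment. Since $S$ is connected, the nodes whose bags meet $V(S)$ form a subtree. Its highest node $t$ is not the root. The parent of $t$ must therefore forget a vertex $v$ with $X_t\cap V(S)=\{v\}$. All of $G[V(S)]$ lies in $G_t$, so $\gamma_t(S)=\gamma(S)$. Thus $S$ is collected exactly once, with weight $\omega(S)$.

Each node needs $O(1)$ gates per pair of signatures, which gives the size bound. □

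We can now state the main theorem. We write $D(G)$ for $D(\phi(G))$.

**Theorem 2** *Let $\Delta\ge2$, $w,k\ge1$ and $0<\varepsilon,\delta\le1/2$. There is a random map $G\mapsto D(G)\in\mathbb R^{2d}$ with $d=O(\varepsilon^{-2}\log(1/\delta))$, drawn independently of the graphs, that has the following properties.*

1. *For any attributed graphs $G_1,\dots,G_n$ and reals $\alpha_1,\dots,\alpha_n$, with probability at least $1-\delta$,*
$$\Big\|\sum_i\alpha_iD(G_i)\Big\|^2\in(1\pm\varepsilon)\sum_{i,j}\alpha_i\alpha_jK(G_i,G_j).$$

2. *If $G$ has $N$ vertices and treewidth at most $w$, then $D(G)$ can be computed with*
$$aN\,\big(\Delta wk\log_2(1/\delta)/\varepsilon\big)^{O(\Delta w)}$$
*arithmetic operations. For fixed $\Delta$ and $w$ and rational input, the bit complexity is polynomial.*

**Proof:** The first claim is Theorem 1 with $m=\Delta k$, applied to $\sum_i\alpha_i\phi(G_i)$, together with (4). For the second, find a tree decomposition of width at most $2w+1$ in time $2^{O(w)}N$ (Korhonen, 2021). Build the program of Lemma 5 and evaluate it $d$ times by Lemma 4. Appendix A treats finite precision. □

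The theorem bounds the degree of the fragments only. The graph $G$ itself may have arbitrary degree.

## 4. Computational Complexity of Learning with Distributed Subgraph Kernels

The classes covered by Theorem 2 include some on which the kernel itself is intractable.

**Proposition 1** *For $\mu=0$ and discrete labels, with $k$ part of the input, it is NP-hard to decide whether $K(G,G')>0$. This holds for graphs of maximum degree $4$ and treewidth at most $8$.*

**Proof:** Akutsu, Melkman, and Tamura (2020) proved that finding a maximum common connected induced subgraph is NP-hard for labeled 3-outerplanar graphs of maximum degree $4$. These graphs have treewidth at most $8$ (Bodlaender, 1998). Take $\Delta=4$, $\omega_k=1$ and all other weights zero. Then $K(G,G')>0$ exactly when there is a common connected induced subgraph with $k$ vertices, or equivalently with at least $k$ vertices. □

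Thus no multiplicative approximation of individual kernel values is available unless P = NP. The geometry of a data set can still be approximated.

**Corollary 1** *Fix $\Delta$ and $w$. Let $G_1,\dots,G_n$ have at most $N$ vertices and treewidth at most $w$, and let $\mathbf K$ be their Gram matrix. Each of the following can be achieved with probability at least $1-\delta$.*

1. *With $anN\cdot\mathrm{poly}(k,1/\varepsilon,\log(n/\delta))$ operations, one obtains vectors of dimension $O(\varepsilon^{-2}\log(n/\delta))$ that preserve all squared kernel distances within $1\pm\varepsilon$ and satisfy*
$$|\langle D(G_i),D(G_j)\rangle-\mathbf K_{ij}|\le\varepsilon\sqrt{\mathbf K_{ii}\mathbf K_{jj}}\quad\text{for all }i,j.$$

2. *In polynomial time, one obtains vectors whose Gram matrix $\widetilde{\mathbf K}$ satisfies $(1-\varepsilon)\mathbf K\preceq\widetilde{\mathbf K}\preceq(1+\varepsilon)\mathbf K$.*

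**Proof:** Combinations of norm zero are mapped to zero. If $f,f'$ have norm one and $D$ preserves $\|f\pm f'\|^2$ within $1\pm\varepsilon$, then polarization shows that it preserves $\langle f,f'\rangle$ within $\pm\varepsilon$. A union bound over $O(n^2)$ combinations proves the first claim.

For the second, choose an orthogonal basis of the span of the $\phi(G_i)$ whose elements have norm zero or one. It is needed only in the analysis. Apply the same argument to its unit elements with accuracy $\varepsilon/n$. The Gram matrix of their images is within $\varepsilon/n$ of the identity in every entry, hence within $\varepsilon$ in operator norm. □

In particular, the kernel distance has a fully polynomial randomized approximation scheme. The second claim preserves the distance between the convex hulls of any two classes of examples, and so it preserves the margin of a hard-margin SVM. Table 1 compares the costs.

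| Method | Attributes | Cost for $n$ graphs | Output |
|---|---|---|---|
| Clique enumeration (Kriege & Mutzel, 2012) | continuous | $O(n^2kN^{2k+2})$ | exact Gram matrix |
| Listing all fragments | discrete | $nN2^{O(k)}$ | exact feature vectors |
| Distributed subgraph kernel | continuous | $nN(k\log n/\varepsilon)^{O(1)}$ | $O(\varepsilon^{-2}\log n)$ coordinates per graph |

Table 1: Costs for fixed degree, treewidth, attribute dimension and failure probability. Here $N$ bounds the size of a graph and $k$ the size of a fragment.

## 5. Limits of Distributed Subgraph Kernels

Any encoder with the first property of Theorem 2 estimates $K(G,G)$. We prove lower bounds for this weaker task, so they apply to all encoders, linear or not. In this section all connected subgraphs are fragments. The input consists of the graph, rational attributes and rational weights $\omega_j$.

### 5.1 The Classes That Can Be Encoded

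Classes closed under topological minors include forests, planar graphs, graphs of bounded degree and graphs of bounded treewidth.

**Theorem 3** *Fix a rational $\mu\in[0,1]$ and a class $\mathcal C$ of simple graphs closed under topological minors. If $\mathcal C$ has bounded degree and bounded treewidth, the subgraph kernel on $\mathcal C$ has a polynomial-time encoder. Otherwise, it is NP-hard to approximate $K(G,G)$ on $\mathcal C$ within any constant factor, so no such encoder exists unless NP ⊆ BPP.*

**Proof:** The positive part is Theorem 2 with $k=N$. For the negative part, give all edges the same unit attribute.

**Case 1: unbounded degree.** The class contains all stars. Meiburg (2023, Theorem 1 and Section 3.5 of the arXiv version) proved that approximating the permanent of a real positive semidefinite matrix within any constant factor is NP-hard.

Let $A$ be such a matrix, of order $n$ and with rational entries. We can find rational vectors with $A_{ij}=\langle x_i,x_j\rangle$ in polynomial time. Indeed, symmetric elimination writes $A$ as a nonnegative rational combination of matrices $ll^{\mathsf T}$ with $l$ rational. Each coefficient $p/q=pq/q^2$ is a sum of polynomially many rational squares, by the binary expansion of $pq$.

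Put $x_1,\dots,x_n$ on the leaves of a star, and give the center a unit attribute in a new coordinate. Let $\omega_{n+1}=1$ and all other weights be zero. Only the whole star contributes, and its automorphisms permute the leaves. Hence $K(G,G)=\operatorname{per}A$.

**Case 2: unbounded treewidth.** Excluding a planar minor bounds treewidth (Robertson & Seymour, 1986). Also, a minor of maximum degree at most three is a topological minor. So $\mathcal C$ contains every planar graph of maximum degree at most three.

We reduce from Steiner tree in connected planar graphs with unit edge lengths, which is NP-hard (Garey & Johnson, 1979, problem ND12). Let the instance have $m\ge1$ edges, $t\ge1$ terminals and optimum $\tau$. Replace each vertex by a path with one vertex per incident edge, in planar order. Subdivide each original edge by a *toll* vertex, and mark one vertex on the path of each terminal. The resulting graph $G$ belongs to $\mathcal C$.

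Let $s=|V(G)|+|E(G)|$ and $\Lambda=C2^s$, where the integer $C$ bounds the approximation factor. Give the vertices mutually orthogonal attributes. Their lengths are $\Lambda^{-1}$ at tolls, $\Lambda^{m+1}$ at marked vertices and $1$ elsewhere. Set all $\omega_j=1$. Only identity maps have nonzero score, so
$$K(G,G)=\sum_S\Big(\mu^{\gamma(S)}\prod_{v\in V(S)}\|x_v\|\Big)^2 .$$

A connected subgraph containing all marked vertices has at least $\tau$ tolls, and some induced one has exactly $\tau$. Missing a marked vertex loses more than all tolls together. The largest term is therefore $\Lambda^{2(t(m+1)-\tau)}$. There are at most $2^s$ terms and $\Lambda^2>C^22^s$. Thus an approximation within a factor $C$ determines $\tau$. □

Connectedness of the fragments is necessary too. If disconnected fragments were allowed, an edgeless graph would already produce the permanent of Case 1.

### 5.2 The Dependence on Treewidth

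The randomized Exponential Time Hypothesis states that 3-SAT on $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$. It implies that $q$-Clique has no bounded-error algorithm with running time $\psi(q)n^{o(q)}$, for any computable $\psi$ (Chen, Huang, Kanj, & Xia, 2006).

**Theorem 4** *Let $\mu=0$. Under this hypothesis, no randomized algorithm approximates $K(G,G)$ within a factor $2$ in time $\psi(w)\cdot(\text{input size})^{o(w)}$ on graphs of maximum degree $5$ and treewidth at most $w$.*

**Proof:** Let $X$ be a graph on $[n]$ with at least one edge, and let $2\le q\le n$. We first express the existence of a $q$-clique through the norm of a product of binomials. We then realize that norm as a kernel value.

**Step 1: a polynomial that detects cliques.** Put $W=\binom q2$ and $R=2q^2n^2$. For $y\in[0,1]^q$, draw independent $J_i\sim\mathrm{Bin}(R,y_i)$, and select the vertices $\max\{1,\lceil nJ_i/R\rceil\}$ of $X$. Let $F(y)$ be the expected number of pairs $i<j$ whose selected vertices are adjacent. Then $0\le F\le W$. Moreover, $F$ is a sum of $W$ bivariate rational polynomials of degree at most $R$ in each variable, computable in polynomial time.

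If there is no $q$-clique, then $F\le W-1$ everywhere. If $v_1,\dots,v_q$ is a clique, take $y_i=(v_i-\frac12)/n$. By Chebyshev's inequality, the $i$-th selection differs from $v_i$ with probability at most $n^2/R$. Hence $F(y)\ge W(1-2n^2/R)\ge W-\frac12$.

Substitute $y_i=(2+z_i/z_0+z_0/z_i)/4$, where $|z_0|=\dots=|z_q|=1$. This maps the torus onto $[0,1]^q$ and gives
$$F=\sum_{\ell=1}^M\alpha_\ell z^{u_\ell},\qquad M\le W(2R+1)^2 .$$
The coefficients are rational. The exponents $u_\ell\in\mathbb Z^{q+1}$ are distinct, have coordinate sum zero, and have entries of absolute value at most $2R$. By Parseval's identity, $\sum_\ell\alpha_\ell^2\le W^2$.

**Step 2: a product of binomials.** Put $\eta=1/(8W^2)$ and $Q=\prod_{\ell=1}^M(1+\eta\alpha_\ell z^{u_\ell})$. For $|\zeta|\le\frac12$ we have $|\ln|1+\zeta|-\operatorname{Re}\zeta|\le|\zeta|^2$. Therefore $|\ln|Q|-\eta F|\le\eta^2W^2=\eta/8$ on the torus. It follows that
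$$\ln\max|Q|\ge\eta(W-\tfrac58)\ \text{ with a clique},\qquad\ln\max|Q|\le\eta(W-\tfrac78)\ \text{ without one}.$$

The power $Q^r$ has at most $A=(4RrM+1)^{q+1}$ monomials. With the uniform probability measure on the torus, Parseval's identity and Cauchy–Schwarz give
$$A^{-1}\max|Q|^{2r}\le\int|Q^r|^2\le\max|Q|^{2r}.$$
Choose $r$, polynomial in $n$, so that $e^{r\eta/2}\ge16A$. The values of the integral in the two cases are then separated by a factor $16$, with known thresholds. A factor-$2$ approximation therefore decides the instance.

**Step 3: the graph.** List all $L=rM$ factors, writing $Q^r=\prod_{\ell=1}^L(1+\beta_\ell z^{u_\ell})$, and put $h=2R+2$. Build *tracks* $i=0,\dots,q$ as follows.

- Track $i$ has junctions $j_{i,0},\dots,j_{i,L}$. The first junctions are joined by the path $j_{0,0}j_{1,0}\cdots j_{q,0}$.
- Position $(i,\ell)$ consists of two paths from $j_{i,\ell-1}$ to $j_{i,\ell}$. Branch 0 has $h$ inner vertices, and branch 1 has $h+u_{\ell,i}\ge2$.
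- A path of $T$ further vertices, the *tail*, hangs from $j_{i,L}$. Here $T$ is one more than the total number of non-tail vertices.

Now add *blocking edges* of two types:

- (a) At each position, join the first inner vertices of the two branches, and also their last inner vertices.
- (b) Join the first inner vertex of branch 0 at $(i,\ell)$ to the first inner vertex of branch 1 at $(i\pm1,\ell)$, whenever that track exists.

The resulting graph $G$ has size polynomial in $n$ and maximum degree at most $5$. For each $\ell$, form a bag from the junctions at levels $\ell-1$ and $\ell$ and the first and last inner vertices of all branches between them. These bags have size $6(q+1)$ and form a path. The remaining vertices lie on paths, each attached within one bag. Hence $G$ has treewidth $O(q)$.

Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$. Give every vertex of track $i$ the attribute $e_i$, except that the first inner vertex of branch 1 at $(0,\ell)$ gets $\beta_\ell e_0$. Blocking edges get the attribute $0$, and all other edges get $e_0$. The only nonzero weight is $\omega_k=1$, where
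$$k=(q+1)(T+L+1+Lh).$$

**Step 4: the kernel value.** A contributing fragment is induced, has $k$ vertices and contains no blocking edge. It meets every tail, since otherwise it would have fewer than $(q+1)T$ vertices. By connectedness, it contains all junctions and a complete branch at each position.

Edges of type (a) exclude the first and last inner vertices of the other branch, and connectedness then excludes all its inner vertices. Edges of type (b) force all tracks to choose the same branch at each level. Since every $u_\ell$ has coordinate sum zero, the value of $k$ forces all tails to be complete.

Thus the contributing fragments correspond exactly to the sets $I\subseteq[L]$ of levels at which branch 1 is chosen. Write $u_I=\sum_{\ell\in I}u_\ell$ and $\beta_I=\prod_{\ell\in I}\beta_\ell$. The fragment of $I$ consists of $q+1$ paths joined at their first vertices, and path $i$ has $T+L+1+Lh+u_{I,i}$ vertices.

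An isomorphism with nonzero score preserves tracks. It also fixes the first junctions, since they alone have neighbors on other tracks. Such an isomorphism between the fragments of $I$ and $I'$ exists exactly when $u_I=u_{I'}$. It is then unique, and its score is $\beta_I\beta_{I'}$. Consequently,
$$K(G,G)=\sum_u\Big(\sum_{I:\,u_I=u}\beta_I\Big)^2=\int|Q^r|^2 .$$
The algorithm in the statement would therefore solve $q$-Clique in time $\psi'(q)n^{o(q)}$ for some computable $\psi'$. □

## 6. Discussion and Conclusions

Distributed convolution structures were introduced as a faster substitute for tractable kernels. We have shown that they also give access to a feature space whose kernel is NP-hard. Among graph classes closed under topological minors, we have determined exactly when this is possible. The restriction to discrete labels is not needed.

Two families of techniques are close to ours. A *first family* sketches tensor products. Ahle et al. (2020) obtained oblivious sketches with polynomial dependence on the number of factors. Gaussian tensor networks were developed for this purpose by Ma and Solomonik (2022) and by Cazeaux, Dupuy, and Figueroa Justiniano (2026). These methods place independent random maps on a fixed arrangement of numbered factors. Subgraphs of two different graphs have neither a common numbering nor a common decomposition. Explicit feature maps for graph kernels have been studied systematically by Kriege, Neumann, Morris, Kersting, and Mutzel (2019), but for subgraph kernels they rely on small subgraphs.

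A *second family* studies graphs through tensor invariants, and it supplies several of our ideas.

- Formal combinations of graphs and the edge-coloring models in (2) are classical (Lovász, 2012), as is contraction along tree decompositions (Markov & Shi, 2008).
- The matrix in Lemma 3 is the normalized Gram matrix of the orthogonal Weingarten calculus (Collins & Śniady, 2006).
- Kunisky et al. (2024) used its conditioning to obtain a nearly orthogonal basis of invariants of a real Gaussian tensor. They work in the same quadratic regime, with applications to statistical lower bounds.
- Deducing Gaussian moments from the orthogonality of products follows the treatment of traces by Diaconis and Shahshahani (1994).

Our contribution is the resulting embedding of attributed connected graphs, its use to encode an intractable kernel, and the matching lower bounds. In Theorem 4, the device of concentrating an integral by taking powers is also used by Meiburg (2023).

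Three limitations remain. First, the polynomial in Theorem 2 has a large degree, and we make no claim of practical speed. We do not know whether $\Delta$ can be removed from its exponent. Second, our composition is tensor contraction, so the results do not validate the shuffled circular convolution. Third, our kernel counts isomorphisms between fragments, as that of Kriege and Mutzel does. The kernel of Gärtner et al. counts isomorphic pairs, which omits the factor $|\mathrm{Aut}(H)|$ in (3). Whether its restriction to connected fragments has a polynomial-time encoder on the same classes is left open.

## Appendix A. Finite Precision

Fix $\Delta$ and $w$, and let $m=\Delta k$. Let $f$ be any combination of subdivided fragments. Then $\Upsilon(f)$ is a polynomial of degree at most $m+1$ in $J=O(ab^\Delta)$ Gaussian variables, and it involves no conjugates. Distinct monomials are orthogonal and have second moment at least one. Since $\mathbb E|\Upsilon(f)|^2\le2\|f\|^2$, every coefficient has modulus at most $\sqrt2\|f\|$.

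With probability at least $1-\delta$, all $dJ$ variables have modulus at most $\rho=\sqrt{\ln(dJ/\delta)}$. On this event, changing each variable by at most $\theta\le1$ changes $D(f)$ in norm by at most
$$\sqrt2\,(J+1)^{m+1}(m+1)(\rho+1)^{m}\,\theta\,\|f\|.$$
This holds for all $f$ simultaneously. Polynomially many bits of precision therefore make the change at most $\varepsilon\|f\|$. Gaussians can be sampled to this precision in polynomial time, with failure probability at most $\delta$. Rescaling $\varepsilon$ and $\delta$ by constants absorbs these errors.

To avoid irrational constants, take $d$ to be a perfect square. Absorb the factor $(j!)^{-1/2}b^{-j/4}$ into $g^{(j)}$ before rounding. This accounts for the normalizations of both $T_j$ and (2).

The program of Lemma 5 can then be evaluated in exact rational arithmetic. Every intermediate entry is a sum of at most exponentially many products, each of polynomially many input numbers and rounded variables. Over a common denominator, all entries have polynomial bit length.

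## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *Proceedings of SODA*.

Akutsu, T., Melkman, A. A., & Tamura, T. (2020). Improved hardness of maximum common subgraph problems on labeled graphs of bounded treewidth and bounded degree. *International Journal of Foundations of Computer Science*, *31*(2).

Bodlaender, H. L. (1998). A partial k-arboretum of graphs with bounded treewidth. *Theoretical Computer Science*, *209*, 1–45.

Cazeaux, P., Dupuy, M.-S., & Figueroa Justiniano, R. (2026). Linear-scaling tensor train sketching. arXiv:2603.11009.

Chen, J., Huang, X., Kanj, I. A., & Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, *72*(8), 1346–1367.

Collins, B., & Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, *264*, 773–795.

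Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., & Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

Diaconis, P., & Shahshahani, M. (1994). On the eigenvalues of random matrices. *Journal of Applied Probability*, *31A*, 49–62.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gärtner, T., Flach, P., & Wrobel, S. (2003). On graph kernels: Hardness results and efficient alternatives. In *Learning Theory and Kernel Machines*, LNCS 2777, pp. 129–143.

Haussler, D. (1999). Convolution kernels on discrete structures. Tech. rep., University of California at Santa Cruz.

Jayram, T. S., & Woodruff, D. (2011). Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with sub-constant error. In *Proceedings of SODA*.

Johnson, W., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*, 189–206.

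Korhonen, T. (2021). A single-exponential time 2-approximation algorithm for treewidth. In *Proceedings of FOCS*.

Kriege, N., & Mutzel, P. (2012). Subgraph matching kernels for attributed graphs. In *Proceedings of ICML*. arXiv:1206.6483.

Kriege, N. M., Neumann, M., Morris, C., Kersting, K., & Mutzel, P. (2019). A unifying view of explicit and implicit feature maps of graph kernels. *Data Mining and Knowledge Discovery*, *33*. arXiv:1703.00676.

Kunisky, D., Moore, C., & Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Ma, L., & Solomonik, E. (2022). Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. In *Proceedings of NeurIPS*.

Markov, I. L., & Shi, Y. (2008). Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing*, *38*(3), 963–981.

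Meiburg, A. (2023). Inapproximability of positive semidefinite permanents and quantum state tomography. *Algorithmica*, *85*. arXiv:2111.03142.

Robertson, N., & Seymour, P. D. (1986). Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, *41*(1), 92–114.

Shervashidze, N., Vishwanathan, S. V. N., Petri, T. H., Mehlhorn, K., & Borgwardt, K. M. (2009). Efficient graphlet kernels for large graph comparison. In *Proceedings of AISTATS*.

Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *Proceedings of ICML*.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets. Manuscript.
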